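\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathbf{1}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\LARGE\bfseries Least squares regression on a manifold with fully connected
networks: the exact rate of convergence and the minimal width\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
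\end{center}

\noindent\textbf{Abstract}\\
We study least squares estimates over fully connected ReLU networks with
unrestricted weights, for a regression function of smoothness $p$ and a predictor
on a $d^*$-dimensional Lipschitz manifold in $\R^d$. For conditionally
sub-Gaussian responses they attain the minimax rate $n^{-2p/(2p+d^*)}$ with no
logarithmic factor, both for wide networks and for very deep networks of fixed
width. For $d^*\ge4$ and $d\ge d^*+2$ we also find the exponent of the best rate
for every fixed width. The least width that gives the minimax exponent is
$d^*+1$, $d^*+2$, $d$ or $d+1$, with transitions at $p=d^*/(2d^*-2)$, $p=1$ and
$p=d^*/2$. With one neuron less, the worst case error is larger by a power of
$n$, whatever the depth.

\section{Introduction}
A statistical theory of deep neural networks should say how accurate a network
estimate is and how large the network has to be. We address both questions in
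nonparametric regression. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and
identically distributed in $\R^d\times\R$, and let $m(x)=\E\{Y|X=x\}$. An estimate
$m_n$ based on the $n$ observations is judged by its $L_2$ error
$\int|m_n-m|^2\,d\PP_X$.

\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $0<s\le1$. We call $m:\R^d\to\R$
\emph{$(p,C)$-smooth} if each of its partial derivatives $g$ of order $q$ exists
and obeys $|g(x)-g(z)|\le C\|x-z\|^s$ on $\R^d$.
\end{definition}

For such functions the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)), which is
slow when $d$ is large.

\subsection{Intrinsic dimensionality}
Faster rates are possible if $X$ varies in only $d^*$ dimensions. We use the model
of Kohler, Langer and Reif (2023), with its constants collected in one number.

\begin{definition}
A compact set $\M\subseteq[-\Lambda,\Lambda]^d$ is a \emph{$d^*$-dimensional
Lipschitz manifold with constant $\Lambda$} if it is the union of at most
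$\Lambda$ relatively open sets $\psi_l((0,1)^{d^*})$, where
$\psi_l:[0,1]^{d^*}\to\R^d$ and
$\Lambda^{-1}\|u-v\|\le\|\psi_l(u)-\psi_l(v)\|\le\Lambda\|u-v\|$ for all $u,v$.
\end{definition}

Let $\D(\Lambda)$ consist of the distributions of $(X,Y)$ such that
\begin{itemize}
\item[(A1)] $\PP_X$ is concentrated on such a manifold,
\item[(A2)] $m$ is $(p,\Lambda)$-smooth, and its partial derivatives of orders
$0,\dots,q$ are bounded by $\Lambda$,
\item[(A3)] $\E\{\exp(Y^2/\Lambda)|X\}\le\Lambda$ almost surely.
\end{itemize}
The manifold is unknown, and $\PP_X$ need not have a density on it.

\subsection{Neural networks}
\begin{definition}
Let $\sigma(x)=\max\{x,0\}$ act componentwise. The class $\F(L,r)$ of \emph{fully
connected networks of depth $L$ and width $r$} consists of all functions
$A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$ with affine maps
$A_0:\R^d\to\R^r$, $A_1,\dots,A_{L-1}:\R^r\to\R^r$ and $A_L:\R^r\to\R$.
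\end{definition}

These classes increase with $L$ and $r$. A \emph{least squares estimate} is any
measurable choice $\tilde m_n\in\F(L,r)$ with
\[
\frac1n\sum_{i=1}^n|Y_i-\tilde m_n(X_i)|^2\le
\inf_{f\in\F(L,r)}\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2+\frac1n .
\]
With $T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$ we put $m_n=T_\beta\tilde m_n$ and
\[
R_n(L,r)=\sup_{\D(\Lambda)}\E\int|m_n-m|^2\,d\PP_X .
\]
Our upper and lower bounds hold for every such choice of $\tilde m_n$.

\subsection{Main results}
Kohler, Langer and Reif (2023) proved the bound $(\log n)^6n^{-2p/(2p+d^*)}$ for
depth of order $\log n$ and polynomially growing width, and they conjectured a
version for fixed width. We obtain the bound $n^{-2p/(2p+d^*)}$ for both shapes of
network. Our main result then determines how small a fixed width may be. Put
\begin{equation}\label{rstar}
p_0=\frac{d^*}{2d^*-2},\qquad
r^*=\begin{cases}
d^*+1,& p\le p_0,\\
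d^*+2,& p_0<p\le1,\\
d,& 1<p\le d^*/2,\\
d+1,& p>d^*/2.
\end{cases}
\end{equation}
For $d^*\ge4$ and $d\ge d^*+2$, the minimax exponent is attained at a suitable
depth if and only if $r\ge r^*$. We also find the exponent for each smaller width.
For instance, networks of width exactly $d$ are optimal as long as the minimax rate
is not faster than $n^{-1/2}$, and no amount of smoothness raises their exponent
above $1/2$.

\subsection{Related results}
Rates that depend on an intrinsic dimension and contain logarithmic factors were
shown for sparse networks by Schmidt-Hieber (2019), Nakada and Imaizumi (2020) and
Chen et al.\ (2022), and for fully connected networks by Kohler, Langer and Reif
(2023) and Jiao et al.\ (2023). The best such bound known to us is
$(\log n/n)^{2p/(2p+d^*)}$, due to Nagler and Langer (2026) for bounded weights and
Gaussian noise. It allows a fixed width, which is an unspecified constant depending
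on $d$ and $p$. They also show that a logarithm in the entropy is unavoidable if one
class is to serve all sets of a given Minkowski dimension. This does not apply here,
because our manifolds obey a uniform covering bound at all scales. On the full cube,
and for bounded weights, the logarithm was removed by Ou and B\"olcskei (2024) for
$p=d=1$ and by Nagler (2026) in general.

Minimal widths for universal approximation were found by Hanin and Sellke (2017),
Park et al.\ (2021) and Kim, Min and Park (2024). The last paper shows that width
$\max\{d,2\}$ suffices in $L_2([0,1]^d)$ but gives no bound on the depth.
Quantitative constructions of width $d+2$ and $d+1$ are given by Vardi, Yehudai and
Shamir (2022) and Hernandez and Zuazua (2026).

Our proofs use several known ideas. Bit extraction goes back to Bartlett, Maiorov
and Meir (1998), and was developed for approximation by Yarotsky (2018), Shen, Yang
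and Zhang (2022) and Siegel (2023). Coding a function by rounded polynomial
corrections is classical (Birman and Solomjak (1967)), and we store trees as in
Jacobson (1989). Estimate \eqref{proj} is of the type used by Hunt and Kaloshin
(1999), and by Bara\'nski, Gutman and \'Spiewak (2023), who study the almost sure
inverse of a projection to more than $d^*$ dimensions. Further sources are named
where they are used.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. We write
$a\lesssim b$ if $a\le cb$ with a constant $c$ depending only on $d,d^*,p,\Lambda$
and on quantities declared to be fixed, and $a\asymp b$ if
$a\lesssim b\lesssim a$. We assume $n\ge2$. For $N\ge2$ we put
\[
H(L,r,N)=r^2L\cdot\min\{L\log(NLr),\ rL+\log N\},
\]
and for given $m$, $\beta$ and $\tau>0$ we put
\begin{equation}\label{gf}
g_f(x)=\min\{1,\ |T_\beta f(x)-m(x)|^2/\tau^2\}.
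\end{equation}

\subsection{Outline of the paper}
Section~\ref{se2} states the main theorems and derives them from upper and lower
bounds on the approximation error. These bounds are proved in Sections~\ref{se3}
and~\ref{se4}. The appendix contains the statistical lemmas.

\section{Main results}\label{se2}
For $d^*\ge3$ let $r^*$ be given by \eqref{rstar}. For $d^*\le2$ put
$r^*=\max\{d+1,3\}$.

\begin{theorem}\label{th1}
Fix $\beta\ge\Lambda$, and assume one of the following.

\noindent\textbf{a)} $L_n\ge c_1\log n$ for a sufficiently large constant $c_1$,
$r_n\ge n^\epsilon$ for a fixed $\epsilon>0$, and
$L_n^2r_n^2\log r_n\asymp n^{d^*/(2p+d^*)}$.

\noindent\textbf{b)} $r_n=r\ge r^*$ is fixed, and $L_n^2\asymp n^{d^*/(2p+d^*)}$.

\noindent Then
\[
R_n(L_n,r_n)\lesssim n^{-\frac{2p}{2p+d^*}} .
\]
In the single case $r=d^*+1\ge4$, $p=p_0$ of b), the bound carries an additional
factor $(\log n)^2$.
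\end{theorem}

\begin{theorem}\label{th2}
Let $d^*\ge4$ and $d\ge d^*+2$, and let $\Lambda$ be sufficiently large, depending
on $d$ and $p$. Fix $\beta\ge\Lambda$ and $r\in\N$. Then
\[
\inf_{L\in\N}R_n(L,r)\asymp n^{-\frac{2p}{2p+d^*}}+
\begin{cases}
1,& r\le d^*,\\
n^{-1/d^*},& r=d^*+1,\\
n^{-2/(2+d^*)},& d^*+2\le r<d,\\
n^{-1/2},& r=d,\\
0,& r>d,
\end{cases}
\]
with two provisos. For $r=d^*+1$ and $p=p_0$ the upper bound carries a factor
$(\log n)^2$. For $r=d$ the lower bound holds with $n^{-1/2-\epsilon}$ in place of
$n^{-1/2}$, for every fixed $\epsilon>0$. In particular, every width $r<r^*$
misses the minimax rate by a power of $n$.
\end{theorem}

\begin{remark}
Part a) of Theorem~\ref{th1} covers the depth $L_n=\lceil c_1\log n\rceil$ of
Kohler, Langer and Reif (2023), with their width divided by $(\log n)^{3/2}$.
Condition (A3) is the conditional form of their moment assumption. It holds, for
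example, for bounded $Y$ and for sub-Gaussian noise independent of $X$. If only
$\E\exp(Y^2/\Lambda)\le\Lambda$ is assumed, then Jensen's inequality gives
$\E\lambda\le1+\log(n\Lambda)$ in Lemma~\ref{oracle} below. Replacing $n$ by
$n/\log n$ in the size of the network then gives the same theorem with the rate
$(\log n/n)^{2p/(2p+d^*)}$.
\end{remark}

\begin{remark}
We do not claim that $r^*$ is minimal outside the range of Theorem~\ref{th2}.
Theorem~\ref{th1} does not cover widths that tend to infinity more slowly than
every power of $n$. For those widths the upper and lower bounds of Bartlett et
al.\ (2019) on the VC dimension do not match.
\end{remark}

The next two lemmas are proved in the appendix.

\begin{lemma}\label{oracle}
Let $|m|\le\beta$ and
$\lambda=1+\max_{i\le n}\log\E\{\exp(Y_i^2/\Lambda)|X_i\}$. Then
\[
\E\int|m_n-m|^2d\PP_X\lesssim\inf_{f\in\F(L,r)}\int|f-m|^2d\PP_X
+(\beta^2+\E\lambda)\frac{H(L,r,n)}n .
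\]
\end{lemma}

\begin{lemma}\label{overfit}
If $d>d^*$, $r\ge3$, $\beta\ge1$, $n\ge8$, and $\Lambda$ and $L$ are sufficiently
large, then $R_n(L,r)\gtrsim\min\{1,L^2/n\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th1}]
By (A3), $\lambda\lesssim1$. In both cases
$H(L_n,r_n,n)\lesssim n^{d^*/(2p+d^*)}$. Combine Lemma~\ref{oracle} with
Theorem~\ref{th3} below. For bounded $n$, use $R_n\le4\beta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The upper bound is trivial for $r\le d^*$. Otherwise it follows from
Lemma~\ref{oracle} and Theorem~\ref{th3}\,b), with $L^2\asymp n^{d^*/(2p'+d^*)}$
and $p'=\min\{p,\bar p\}$.

The cube $[0,1]^{d^*}\times\{0\}$ lies in the boundary of a $(d^*+1)$-dimensional
box, which is a Lipschitz manifold. The minimax lower bound for uniform design and
Gaussian noise (Stone (1982); Gy\"orfi et al.\ (2002), Theorem~3.2) therefore
gives $R_n(L,r)\gtrsim n^{-2p/(2p+d^*)}$. Theorem~\ref{th4}, with $Y=m(X)$, gives
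$R_n(L,r)\gtrsim L^{-2a}$ for the exponent $a$ listed there. This settles
$r\le d^*$. For $d^*<r\le d$ we add Lemma~\ref{overfit} and obtain, for all $L$,
\[
R_n(L,r)\gtrsim L^{-2a}+\min\{1,L^2/n\}\gtrsim n^{-a/(1+a)}.\qedhere
\]
\end{proof}

\section{Approximation on a Lipschitz manifold by wide and by narrow
networks}\label{se3}

\subsection{An approximation result}
\begin{theorem}\label{th3}
Let $\mu$ be a probability measure on a $d^*$-dimensional Lipschitz manifold $\M$
with constant $\Lambda$, let $m$ satisfy (A2), and put
$\Delta(L,r)=\inf_{f\in\F(L,r)}\int|f-m|^2d\mu$.

\noindent\textbf{a)} If $r\ge2$ and $\min\{L,r\}\ge c_1\log(Lr)$ for a sufficiently
large constant $c_1$, then
\[
\Delta(L,r)\lesssim(L^2r^2\log r)^{-2p/d^*}.
\]
\textbf{b)} We have $\Delta(L,r)\lesssim L^{-4\min\{p,\bar p\}/d^*}$ in each of the
following cases:
\begin{itemize}
\item[(i)] $r\ge\max\{d+1,3\}$ and $\bar p=\infty$;
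\item[(ii)] $d^*\ge3$, $r\ge d$ and $\bar p=d^*/2$;
\item[(iii)] $d^*\ge3$, $r\ge d^*+2$ and $\bar p=1$;
\item[(iv)] $d^*\ge3$, $r\ge d^*+1$ and $\bar p=p_0$, with an additional factor
$(\log 2L)^2$ if $p=p_0$.
\end{itemize}
\end{theorem}

\subsection{Idea of the proof of Theorem~\ref{th3}}
Storing the position and the Taylor coefficients of each small cube that meets $\M$
takes logarithmically many bits per cube. We avoid this by storing only what changes
from a cube to its children. The proof has four key steps.
\begin{enumerate}
\item Code $\M$ and $m$ by a tree with boundedly many bits per node.
\item Recover a point of $\M$ from $d^*+1$ or $d^*+2$ linear forms, using further
trees.
\item Read trees with a narrow network.
\item Read trees with a wide network.
\end{enumerate}

After an affine change of variables we may assume $\M\subseteq[0,1)^d$. Distances
in this section refer to the maximum norm. For $0<\delta\le t$,
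\begin{equation}\label{net}
\text{every $S\subseteq\M$ with $\diam S\le t$ contains a $\delta$-net of
$\lesssim(t/\delta)^{d^*}$ points.}
\end{equation}
To see this, pull a $\delta$-separated subset of $S$ back by each $\psi_l$ and
compare volumes.

Two additional layers of one neuron each compute $T_\Lambda$. It therefore suffices
to construct networks of the required size that are accurate outside a set of
arbitrarily small $\mu$-measure. We may also assume that $L$ is large, and in a)
that $r$ is large.

\subsection{Key step 1 of the proof of Theorem~\ref{th3}: Coding by a tree}
A dyadic cube of level $j$ in $[0,1)^k$ is a set $Q=z_Q+[0,2^{-j})^k$ with
$z_Q\in2^{-j}\Z^k$. A \emph{tree} $\T$ is a finite nonempty set of dyadic cubes
that is closed under taking parents. Each of its cubes carries a label of
$\lesssim1$ bits. Let $\T_j$ be the set of its cubes of level $j$, and put
\[
w(\T)=\sum_j(\#\T_j)^{1/2}.
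\]
To \emph{read} $\T$ at $z$ is to determine which cubes containing $z$ belong to
$\T$, together with their labels.

For a binary string $y$, put $\rk_y(i)=y_0+\dots+y_{i-1}$. Reading reduces to
evaluating such functions. Number the cubes of each level from $0$, ordered first
by the number of the parent and then by the position $e\in\{0,\dots,2^k-1\}$ within
the parent. For level $j$, let $y$ have length $2^k\#\T_{j-1}$, with $y_{2^kt+e}=1$
exactly when child $e$ of cube $t$ lies in $\T$. Let $e_j$ be the position given by
the $j$-th binary digits of $z$. Starting from $\chi_0=1$ and $t_0=0$, put
\begin{equation}\label{read}
i=2^kt_{j-1}+e_j,\qquad
\chi_j=\chi_{j-1}\cdot(\rk_y(i+1)-\rk_y(i)),\qquad
t_j=\chi_j\cdot\rk_y(i).
\end{equation}
Then $\chi_j$ indicates whether the cube of level $j$ containing $z$ lies in $\T$,
and if it does, $t_j$ is its number. Each bit of its label equals
$\rk_{y'}(t_j+1)-\rk_{y'}(t_j)$ for a string $y'$ of length $\#\T_j$.

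\begin{lemma}\label{code}
For $J\in\N$ there is a tree $\T$ in $[0,1)^d$ with levels $0,\dots,J$, with
$\#\T_j\lesssim2^{jd^*}$ and with integer labels $|a_{Q,\alpha}|\lesssim1$, such
that
\[
G(z)=\sum_{j=0}^J2^{-jp}\sum_{Q\in\T_j}\I_Q(z)
\sum_{\alpha\in\N_0^d:\ \alpha_1+\dots+\alpha_d\le q}
a_{Q,\alpha}\,(2^j(z-z_Q))^\alpha
\]
satisfies $|G(z)-m(x)|\lesssim2^{-Jp}+|z-x|^{\min\{p,1\}}$ for all $x\in\M$ and
$z\in[0,1)^d$.
\end{lemma}

\begin{proof}
Let $\T_j$ consist of the cubes of level $j$ within distance $2^{-j}$ of $\M$.
This defines a tree, and \eqref{net} bounds $\#\T_j$. The Taylor polynomial $P_Q$
of degree $q$ at $z_Q$ satisfies $|P_Q-m|\lesssim2^{-jp}$ on $Q$.

Let $G_Q$ be the sum of the polynomials in $G$ that belong to $Q$ and its
ancestors. Let $Q'$ be the parent of $Q$, with $G_{Q'}=0$ for the root. Define the
$a_{Q,\alpha}$ recursively by rounding the coefficients of $2^{jp}(P_Q-G_{Q'})$ in
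the variable $2^j(z-z_Q)\in[0,1)^d$. Then $|G_Q-P_Q|\le\binom{d+q}{d}2^{-jp}$ on
$Q$, and so $|G_Q-m|\lesssim2^{-jp}$ on $Q$, uniformly in $j$. Applying this to
$Q'$ gives $2^{jp}|P_Q-G_{Q'}|\lesssim1$ on $Q$. The labels are thus bounded, by
the equivalence of norms on polynomials of degree at most $q$.

Let $j$ be the level of the smallest cube of $\T$ containing $z$. Then
$|G(z)-m(z)|\lesssim2^{-jp}$, and either $j=J$ or $|z-x|>2^{-j-1}$. Finally,
$|m(z)-m(x)|\lesssim|z-x|^{\min\{p,1\}}$.
\end{proof}

\subsection{Key step 2 of the proof of Theorem~\ref{th3}: Inverting a projection}
A linear image of $\M$ in $\R^{d^*+1}$ or $\R^{d^*+2}$ may intersect itself. We
refine the partition near the intersections, and we refine it further when the
points that get confused are farther apart.

\begin{lemma}\label{invert}
Let $d^*\ge3$ and $p\le1$. Fix $\nu\in\{1,2\}$ and $\theta\in(0,1]$, and put
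$k=d^*+\nu$. For $J\in\N$ there are a matrix $A$ with $A\M\subseteq[0,1)^k$ and
trees $\T^1,\dots,\T^J$ in $[0,1)^k$, with levels at most $(1+\theta)J$, such that
\begin{equation}\label{cost}
\sum_{i=1}^Jw(\T^i)\lesssim2^{Jd^*/2}\sum_{l=0}^J2^{(\theta d^*-(1+\theta)\nu)l/2}.
\end{equation}
Moreover, a Boolean circuit of size polynomial in $J$ computes, from the readings
of these trees at $Ax$, a point $\hat x\in2^{-J}\Z^d\cap[0,1)^d$ with
\begin{equation}\label{err}
\int|\hat x-x|^{2p}\mu(dx)\lesssim2^{-2pJ}\sum_{l=0}^J2^{(2p-(1+\theta)\nu)l}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ have independent entries, uniform on $[0,1/d]$. Then
$A\M\subseteq[0,1)^k$, $|Az|\le|z|$ and
$\PP\{|Az|\le\delta\}\le(2d\delta/|z|)^k$. We claim that for $x\in\M$
\begin{equation}\label{proj}
\PP\{\exists y\in\M:\ |y-x|\ge t,\ |A(y-x)|\le\delta\}\lesssim(\delta/t)^\nu .
\end{equation}
We may assume $\delta\le t$. By \eqref{net}, the part of $\M$ with
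$2^lt\le|y-x|<2^{l+1}t$ contains a $\delta$-net of $\lesssim(2^lt/\delta)^{d^*}$
points $y'$. Each satisfies $|A(y'-x)|\le2\delta$ with probability
$\lesssim(\delta/(2^lt))^k$. Summing over $l\ge0$ proves \eqref{proj}.

Put $F(Q)=\{x\in\M:Ax\in Q\}$ and $j_i=J+\lfloor\theta(J-i)\rfloor$. Let $\T^i$
consist of the root and of all cubes $Q$ of level at most $j_i$ with
$F(Q)\ne\emptyset$ whose parent $Q'$ has $\diam F(Q')>2^{-i}$. Choose
$x_Q\in F(Q)$, and label $Q$ with $\lfloor2^ix_Q\rfloor$ modulo $16$,
componentwise.

To count cubes, take a $2^{-j}$-net of $\M$ with $\lesssim2^{jd^*}$ points. If $Q$
has level $j$ and $y,y'\in F(Q)$, then a net point $x$ with $|x-y|\le2^{-j}$
satisfies $\dist(Ax,Q)\le2^{-j}$ and $|A(y'-x)|\le2^{1-j}$. Each $x$ serves
$\lesssim1$ cubes in this way. If $|y-y'|>2^{-i}$ and $j>i$, then also
$|y'-x|\ge2^{-i-1}$. Applying this to the parents and using \eqref{proj}, we get
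\[
\E\,\#\T^i_j\lesssim2^{jd^*-\nu\max\{j-i,0\}}.
\]
As $\nu<d^*$, it follows that $\E\,w(\T^i)\lesssim2^{(j_id^*-\nu(j_i-i))/2}$. With
$l=J-i$, this gives \eqref{cost} in expectation.

To decode, put $u_0=0\in\Z^d$. Let $u_i$ be the element of
$2u_{i-1}+\{-8,\dots,7\}^d$ that is congruent modulo $16$ to the label of the
smallest cube $Q\in\T^i$ containing $Ax$. Let $\hat x$ be the point of
$2^{-J}\Z^d\cap[0,1)^d$ that is componentwise closest to $2^{-J}u_J$.

Call $i$ \emph{bad} if the cube $Q^*$ of level $j_i$ containing $Ax$ has
$\diam F(Q^*)>2^{-i}$. By \eqref{proj}, this has probability
$\lesssim2^{-\nu(j_i-i)}$. If $i$ is not bad, then $\diam F(Q)\le2^{-i}$, because
either $Q=Q^*$ or the child of $Q$ containing $Ax$ was not admitted to the tree.
Hence $|2^ix-\lfloor2^ix_Q\rfloor|\le2$. If in addition $|2^{i-1}x-u_{i-1}|\le2$,
then $|\lfloor2^ix_Q\rfloor-2u_{i-1}|\le6$, so $u_i=\lfloor2^ix_Q\rfloor$. Thus
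$|2^ix-u_i|\le2$ holds before the first bad index. Since always
$|2^{-i}u_i-2^{1-i}u_{i-1}|\le8\cdot2^{-i}$, we conclude that
\[
|\hat x-x|^{2p}\lesssim2^{-2pJ}+\sum_{i=1}^J2^{-2pi}\,\I\{i\text{ is bad}\}.
\]
This gives \eqref{err} in expectation. By Markov's inequality, some $A$ satisfies
both bounds.
\end{proof}

\subsection{Key step 3 of the proof of Theorem~\ref{th3}: Narrow networks}
A \emph{computation} starts from a list of input bits and extends it by a fixed
sequence of steps. A step appends either the NAND of two earlier bits or the binary
digits of $\rk_y(i)$, where $y$ is a fixed string and the digits of $i$ are earlier
bits. The output is a fixed real affine function of the final list. The \emph{size}
is the length of that list. The \emph{cost} is the sum, over the rank steps, of the
square root of the length of $y$.

\begin{lemma}\label{narrow}
Let $Z$ be a random vector in $[0,1)^k$, and let $\eta>0$. Consider a computation
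of size $S$ and cost $W$ whose input is the first $B$ binary digits of the
components of $Z$. Its output agrees, with probability at least $1-\eta$, with the
value at $Z$ of

\noindent\textbf{a)} a network of width $\max\{k+1,3\}$ and depth
$\lesssim S^2+W$;

\noindent\textbf{b)} a network of width $k$ and depth $\lesssim2^B+S^2+W$, provided
that $k\ge3$.
\end{lemma}

\begin{proof}
\emph{Instructions.} An instruction on $\rho$ real registers $v\in\R^\rho$ is a map
$v\mapsto\Phi(v)+b\cdot\I\{\ell(v)\ge0\}$, with $\Phi$ and $\ell$ affine and
$b\in\R^\rho$. Two layers of width $\rho+1$ imitate it. Bounded registers pass
through as $\sigma(v+C)-C$, and the last neuron computes
$\sigma(1-\sigma(-\ell(v)/\gamma))$, which equals the indicator unless
$-\gamma<\ell(v)<0$. Along the exact run of a finite program, the probability that
this ever occurs tends to $0$ as $\gamma\downarrow0$. For a) it therefore suffices
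to give a program with $\max\{k,2\}$ registers and $\lesssim S^2+W$ instructions.

\emph{Input.} The instructions ``if $z_l\ge2^{-i}$, subtract $2^{-i}$ from $z_l$ and
add $2^t$ to $z_1$'', for $l\ge2$, $i=1,\dots,B$ and distinct $t\in\N_0$, move the
required digits to the integer part of $z_1$. Now clear the second register, move
all required digits of $z_1$ into it in the same way, and clear $z_1$. From here on
we use two integer registers. Register $u$ holds the list as its binary expansion,
and register $v$ is $0$ between steps.

\emph{Gates and output.} If the list has length $t$, the instruction
$u\mapsto2u-(2^t-1)\I\{u\ge2^{t-1}\}$ rotates it, and it can add a multiple of the
leading bit to $v$ at the same time. So $t$ instructions restore $u$ and put any
affine function of the bits into $v$. This produces the output. If $v$ is the sum
of two bits, then $(u,v)\mapsto(2u+\I\{v\le1\},0)$ appends their NAND.

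\emph{Ranks.} Let $y$ have length $K$. Pad it with zeros to length $D^2$, where $D$
is a power of two and $K<D^2\le4K$. Code row $a$ by
$V_a=\sum_{j<D}y_{aD+j}2^j$. Append $2\log_2D$ zeros to the list to receive the
result, and let $P$ be $2$ to the power of the new length. Load the argument
$i=aD+b$, $0\le b<D$, into $v$, and replace $(u,v)$ by $(u+Pv,V_0)$. For
$j=1,\dots,D-1$ execute:
\begin{quote}
if $u\ge PD$, subtract $PD$ from $u$, add the number of ones in row $j-1$ to $u$,
and add $V_j-V_{j-1}$ to $v$.
\end{quote}
The test succeeds exactly for $j\le a$. Afterwards $v=V_a$,
$\lfloor u/P\rfloor=b$, and the appended bits hold $\rk_y(aD)$. For
$j=D-1,\dots,0$ execute:
\begin{quote}
if $v\ge2^j$, subtract $2^j$ from $v$ and add $PD$ to $u$;\\
if $u\ge P(D+j+1)$, add $1$ to $u$;\\
if $u\ge PD$, subtract $PD$ from $u$.
\end{quote}
This adds $1$ to $u$ exactly when $y_{aD+j}=1$ and $j<b$. Finally, repeat ``if
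$u\ge P$, subtract $P$ from $u$'' $D$ times. We have appended $\rk_y(i)$ with
$\lesssim S+\sqrt K$ instructions, and a) follows.

\emph{Saving one neuron.} For b) we first merge two components. Like Kim, Min and
Park (2024), we do so by projecting half-spaces onto their boundaries. On bounded
sets the map
\[
\Phi_{t,\kappa}(x,y)=\bigl(\max\{x,t\},\ y+\kappa(\max\{x,t\}-x)\bigr)
\]
is an affine function of the two neurons $\sigma(x-t)$ and $\sigma(y-\kappa x+C)$.
Put $M=2^B$, start from $(x,y)=(Mz_1,z_2)$, and apply
$\Phi_{j,1/\gamma}\circ\Phi_{j-\gamma,0}$ for $j=1,\dots,M$. The other $k-2$ neurons
carry $z_3,\dots,z_k$. Suppose that $Mz_1$ lies in no interval $(j-\gamma,j)$, which
has probability tending to $1$ as $\gamma\downarrow0$. Then round $j$ does nothing
if $j\le Mz_1$. Otherwise it sets $x=j$ and adds $1$ to $y$. At the end
\[
(y-1)/M=(M-1-\lfloor Mz_1\rfloor+z_2)/M\in[0,1).
\]
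The binary digits of this number are the complements of the first $B$ digits of
$z_1$, followed by the digits of $z_2$. After these $2M$ layers, the program above
runs on $k-1\ge2$ registers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}\,b)]
By \eqref{read}, a tree $\T$ with $\lesssim J$ levels can be read by a computation
of cost $\lesssim w(\T)$ and of size polynomial in $J$. If $z$ has $\lesssim J$
binary digits, then so do the inner sums in Lemma~\ref{code}. Hence $G(z)$ is the
output of a computation of polynomial size and of cost $\lesssim2^{Jd^*/2}$. Note
also that (A2) implies the same condition for every smaller $p$, with another
constant.

In case (i), let $z$ be $x$ cut off after $B=\lceil J\max\{p,1\}\rceil$ digits.
Lemmas~\ref{code} and~\ref{narrow}\,a) give squared error $\lesssim2^{-2pJ}$ at
depth $\lesssim2^{Jd^*/2}$. In case (ii) we may assume $p\le d^*/2$. Then
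$2^B\lesssim2^{Jd^*/2}$, and Lemma~\ref{narrow}\,b) gives the same bounds.

In cases (iii) and (iv) we may assume $p\le1$. We compute $G(\hat x)$ from the
first $B=\lceil(1+\theta)J\rceil$ digits of $Ax$, using Lemma~\ref{invert} with the
following parameters.
\[
\begin{array}{l|l|l|l}
&\text{choice of }\theta&\text{bound in \eqref{cost}}&\text{bound in \eqref{err}}\\
\hline
\nu=2&\theta=1/d^*&2^{Jd^*/2}&2^{-2pJ}\\
\nu=1,\ p<p_0&\max\{0,2p-1\}<\theta<\frac1{d^*-1}&2^{Jd^*/2}&2^{-2pJ}\\
\nu=1,\ p=p_0&\theta=\frac1{d^*-1}&J2^{Jd^*/2}&J2^{-2pJ}\\
\nu=1,\ p>p_0&\frac1{d^*-1}<\theta<2p-1&2^{(1+\theta)J(d^*-1)/2}&2^{-(1+\theta)J}
\end{array}
\]
Since $d^*\ge3$, the third column dominates $2^B$ and $2^{Jd^*/2}$ up to constants.
By Lemma~\ref{narrow}\,b) it therefore bounds the depth of a network of width
$d^*+\nu$, in which $A$ is part of the first layer. By Lemma~\ref{code} the last
column bounds the squared error. In all cases, take the largest $J$ that depth $L$
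permits, and note that $4p_0/d^*=2/(d^*-1)\le1$.
\end{proof}

\subsection{Key step 4 of the proof of Theorem~\ref{th3}: Wide networks}
The next lemma is an exact version of the bit extraction of Shen, Yang and Zhang
(2022).

\begin{lemma}\label{wide}
Let $y$ have length $K$, and let $N\ge2$. A network of width $\lesssim N$ and depth
$\lesssim1+\sqrt{K/(N^2\log N)}$ computes $\rk_y(i)$ for $i=0,\dots,K$.
\end{lemma}

\begin{proof}
For integers we have $\I\{u\ge t\}=\sigma(u-t+1)-\sigma(u-t)$. For a bit $\chi$ and
$0\le u\le C$ we have $\chi u=\sigma(u-C(1-\chi))$. So a comparison or a product
with a bit takes one layer.

Put $b=\lfloor\log_2N\rfloor$, and let $M$ be the least integer with $N^2M^2b>K$.
Pad $y$ and split it into $NM$ blocks, each consisting of $N$ words of $Mb$ bits.
Regard each word as an integer. In each of $M$ rounds, compare $i$ with the starting
positions of $N$ blocks. By telescoping, $2N+1$ running linear combinations of the
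results give, for the block containing position $i$, its starting position, its $N$
words, and the ranks at the starts of these words. Another $N$ comparisons and $2N$
products select the word containing position $i$ and the rank at its start, and they
give the offset $o$ of $i$ in this word.

In each of $M$ further rounds, compare the word with $2^b\le N$ multiples of the
appropriate power of two. Each of its next $b$ leading bits is a linear combination
of the results. Remove these bits from the word, and add to the rank those whose
position is less than $o$. Every round has width $\lesssim N$ and bounded depth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}\,a)]
Extract the first $J$ digits of $x$ into separate registers by $dJ$ instructions,
as in the proof of Lemma~\ref{narrow}. Read the tree of Lemma~\ref{code} by
\eqref{read} and Lemma~\ref{wide}, keeping the labels and setting them to zero when
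$\chi_j=0$. Now $G(x)$ is a linear combination, with coefficients at most $1$, of
$\lesssim J$ products of at most $q+1$ bounded numbers that have been computed. A
product of a fixed number of bounded factors can be approximated within
$\eta\le1/2$ with bounded width and depth $\lesssim\log(1/\eta)$ (Yarotsky (2017);
Kohler and Langer (2021), Supplement~A). We evaluate these products in parallel,
with $\eta\asymp2^{-Jp}/J$. The network has squared error $\lesssim2^{-2pJ}$, width
$\lesssim N+J$ and depth
\[
\lesssim J+\sum_{j=0}^J\frac{2^{jd^*/2}}{N\sqrt{\log N}}
\lesssim J+\frac{2^{Jd^*/2}}{N\sqrt{\log N}} .
\]
Choose $N\asymp r$ and then $2^{Jd^*}\asymp L^2r^2\log r$, with sufficiently small
constants. As $J\lesssim\log(Lr)$, the network lies in $\F(L,r)$ if $c_1$ is large.
\end{proof}

\section{Limits of approximation by narrow networks}\label{se4}

\subsection{A lower bound}
\begin{theorem}\label{th4}
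Let $d^*\ge4$ and $d\ge d^*+2$, let $\Lambda$ be sufficiently large, depending on
$d$ and $p$, and fix $\epsilon>0$. For all $L\in\N$, $r\le d$ and $\beta>0$ there
are $\M$, $\mu$ and $m$ as in Theorem~\ref{th3}, with $m$ independent of $L$ and
$\Lambda$, such that
\[
\inf_{f\in\F(L,r)}\int|T_\beta f-m|^2d\mu\gtrsim L^{-2a},\qquad
a=\begin{cases}
0,& r\le d^*,\\
1/(d^*-1),& r=d^*+1,\\
2/d^*,& d^*+2\le r<d,\\
1+\epsilon,& r=d.
\end{cases}
\]
\end{theorem}

\subsection{Idea of the proof of Theorem~\ref{th4}}
A narrow network is constant along many line segments, so it is inaccurate on small
$d$-dimensional cubes placed along a manifold. If there are enough cubes, one random
point from each detects this for all networks at once. These points again lie on a
Lipschitz manifold.

By monotonicity we may assume that $L$ is large. Distances in this section are
Euclidean. We use the following fact twice.
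\begin{itemize}
\item[(P)] Let the points $z_i$ lie on a Lipschitz manifold $\M_0$, and suppose that
$\|\xi_i\|\le\sqrt d$ and $\|\xi_i-\xi_j\|\le\|z_i-z_j\|/2$. Then the points
$z_i+\xi_i$ lie on a Lipschitz manifold whose constant depends only on $d$ and on
the constant of $\M_0$.
\end{itemize}
Indeed, Kirszbraun's theorem extends $z_i\mapsto\xi_i$ to a map $\xi$ on $\R^d$
with Lipschitz constant $1/2$, and $x\mapsto x+\xi(x)$ is then bi-Lipschitz.

\begin{lemma}\label{sample}
Let $\delta\le1$, and let $z_1,\dots,z_N\in\M_0$ have mutual distances at least
$2\sqrt d\,\delta$. Let $Q_i\subseteq\R^d$ be the cube with center $z_i$ and side
$\delta$. Suppose that
\[
\sum_{i=1}^N\delta^{-d}\int_{Q_i}g_f(x)\,dx\ge S\ge c_2H(L,r,N)
\qquad\text{for all }f\in\F(L,r),
\]
where $c_2$ is a sufficiently large constant. Then there is a probability measure
$\mu$ on a manifold as in (P) such that
$\int|T_\beta f-m|^2d\mu\ge\tau^2S/(6N)$ for all $f\in\F(L,r)$.
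\end{lemma}

\begin{proof}
Apply Lemma~\ref{sym} of the appendix to independent uniform points of the $Q_i$.
It yields points $x_i\in Q_i$ with $3\sum_ig_f(x_i)\ge S/2$ for all $f$. Let $\mu$
be uniform on these points, and apply (P) with $\xi_i=x_i-z_i$.
\end{proof}

Below we specify a smooth function $m$ on a bounded set. It is extended to $\R^d$
with compact support, so that (A2) holds for large $\Lambda$.

\subsection{Proof of Theorem~\ref{th4} for widths less than $d$}
Here $f$ is constant along every vector $v$ in the kernel of its first weight
matrix.

\emph{The case $r\le d^*$.} Let $\M$ consist of the spheres of radii $1$ and $2$
about the origin of $\R^{d^*+1}\times\{0\}$, with normalized surface measure. Let
$m=0$ on one sphere and $m=1$ on the other. We can choose $v\ne0$ in this subspace.
Every line parallel to $v$ that meets the inner sphere meets both, and the error is
at least $1/2$ at one of the intersection points. Orthogonal projection along $v$
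does not increase surface measure, so the integral is $\gtrsim1$.

\emph{The case $r=d^*+1$.} Put $k=d^*+2$. We can choose $v\in\R^k\times\{0\}$ with
$v_j=|v|=1$ for some $j\le k$. For given $j$, write $x=(u,x',x'',t,y)$, where
$t=x_j$, where $(u,x',x'')\in\R^{d^*-1}\times\R\times\R$ lists the others among the
first $k$ components, and where $y\in\R^{d-k}$. Consider the two sheets
\begin{align*}
\Sigma_0&=\{|u|\le3,\ |x'|\le3,\ x''=0,\ t=0,\ y=0\},\\
\Sigma_1&=\{|u|\le3,\ x'=0,\ |x''|\le3,\ t=1,\ y=0\}.
\end{align*}
On each sheet take the grid of points whose free components lie in $\delta\Z$. The
cubes of side $\delta$ around these points tile sets $U_0$ and $U_1$. The set
$U_0\cap(U_1-v)$ contains
\[
\{|u|\le1,\ \max\{|x'+v'|,|x''|,|t|,|y|\}\le\delta/2\},
\]
so its volume is at least $\delta^{d-d^*+1}$.

To separate the centers, split each grid into residue classes modulo
$\lceil2\sqrt d\,\rceil\delta$. For every $j\le k$ and every pair of classes, one
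from each sheet, take a translate of $\Sigma_0\cup\Sigma_1$ that carries only these
two classes. Place these boundedly many translates far apart, independently of
$\delta$. Each sheet is a facet of a $(d^*+1)$-dimensional box, and the boxes can be
chosen disjoint. Let $\M_0$ be the union of their boundaries. Let $m=0$ near the
copies of $\Sigma_0$ and $m=1$ near the copies of $\Sigma_1$, and put $\tau=1$.

If $m(x)=0$ and $m(x+v)=1$, then $g_f(x)+g_f(x+v)\ge1/4$. Summed over all pairs of
classes, the volumes of the overlaps add up to $\vol(U_0\cap(U_1-v))$. So for small
$\delta$ we can take $S=\delta^{1-d^*}/4$ and $N\asymp\delta^{-d^*}$ in
Lemma~\ref{sample}. Its hypothesis holds if $\delta$ is a small multiple of
$L^{-2/(d^*-1)}$, and it gives an error $\gtrsim\delta$.

\emph{The case $d^*+2\le r<d$.} Let the $z_i$ be the grid of spacing
$2\sqrt d\,\delta$ in $[0,1]^{d^*}\times\{0\}$, and let
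$m(x)=\sum_{j=1}^dx_jx_1^{j-1}$ on $[-2,2]^d$. On the first coordinate axis
$\partial_vm=\sum_jv_jx_1^{j-1}$, which is a nonzero polynomial for every unit vector
$v$. By compactness, every unit vector $v$ admits a ball of radius $\gtrsim1$,
centered in $[0,1]\times\{0\}$, on which $|\partial_vm|\gtrsim1$. For small $\delta$
this ball contains $\gtrsim N$ of the cubes.

In such a cube, every chord parallel to $v$ meets $\{|T_\beta f-m|\le\tau\}$ in
length $\lesssim\tau$. If $\tau$ is a small multiple of $\delta$, then $g_f=1$ on at
least half of the cube. So we can take $S\asymp N\asymp\delta^{-d^*}$.
Lemma~\ref{sample} applies if $\delta$ is a small multiple of $L^{-2/d^*}$, and it
gives an error $\gtrsim\delta^2$.\qed

\subsection{Proof of Theorem~\ref{th4} for width $d$}
A network of width $d$ can change the direction in which it is constant, but only
across $dL$ hyperplanes. We need a manifold that stays close to no hyperplane. We
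obtain it from a random Cantor set; see Shmerkin and Suomala (2018) for related
intersection bounds.

\begin{lemma}\label{cantor}
There is a cubic polynomial $m$, with $\partial_v^2m\ge1$ on $[-2,2]^d$ for all unit
vectors $v$, that has the following property. Fix $J\in\N$, let $b$ be even and
sufficiently large, and put $\delta=b^{-J}/(4\sqrt d)$ and $N=(b/2)^{Jd^*}$. Then
there are points $z_1,\dots,z_N\in[-3/2,3/2]^d$ with mutual distances at least
$2\sqrt d\,\delta$, lying on a Lipschitz manifold whose constant depends only on
$d$, such that
\begin{equation}\label{inc}
\sum_{i:\ Q_i\cap\Pi\ne\emptyset}\frac1{\max\{\delta,|\partial_vm(z_i)|\}}
\le b^4N\delta
\end{equation}
for every affine hyperplane $\Pi$ and every unit vector $v$.
\end{lemma}

\begin{proof}
\emph{The polynomial.} For $v\ne0$, the linear map $P\mapsto\partial_vP$ from cubic
forms to quadratic forms is onto. The quadratic forms of rank at most $3$ have
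codimension $\binom{d-2}2$, which exceeds the dimension $d-1$ of the unit sphere
because $d\ge6$. Counting dimensions of semialgebraic sets, we find a cubic form $P$
such that $\partial_vP$ has rank at least $4$ for all $v\ne0$. Put
$m(x)=P(x)+C\|x\|^2$ with $C$ large.

On any hyperplane, the quadratic part of $\partial_vm$ has rank at least $2$. By
compactness it has two eigenvalues $\lambda_1,\lambda_2$ of modulus $\asymp1$. Within
any square of bounded side, a set
$\{|\lambda_1y_1^2+\lambda_2y_2^2-\text{const}|\le h\}$ has area
$\lesssim h\log(2+1/h)$. For equal signs this set lies between two ellipses and has
area $\lesssim h$. For opposite signs, change variables so that the form is
$y_1y_2$, and integrate $\min\{1,h/|y_1|\}$. For a fixed $c_3$ and
$\delta\le h\lesssim1$, put
\[
E=\{x:\ \dist(x,\Pi)\le c_3\delta,\ |\partial_vm(x)|\le c_3h\},\qquad
V=\delta h\log(1/\delta).
\]
Completing squares and using Fubini's theorem, we obtain for every ball $U$ of radius
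$t\le1$
\begin{equation}\label{volume}
\vol(E\cap U)\lesssim Vt^{d-3}.
\end{equation}

\emph{The points.} We index them by words $\omega=(\omega_1,\dots,\omega_J)$ with
letters in $\{0,2,\dots,b-2\}^{d^*}\times\{0\}^{d-d^*}$. To every nonempty prefix
attach an independent vector $\xi$, uniform on the unit ball of $\R^d$. Put
\[
y_\omega=\sum_{i=1}^Jb^{-i}\omega_i,\qquad
z_\omega=y_\omega+\frac18\sum_{i=1}^Jb^{-i}\xi_{\omega_1\dots\omega_i}.
\]
If two words first differ at letter $i$, their points $y_\omega$ are at least
$b^{-i}$ apart, and their perturbations differ by at most $b^{-i}/2$. This gives the
separation. As $y_\omega\in[0,1]^{d^*}\times\{0\}$, (P) gives the manifold.

\emph{Counting.} Let $Z$ be the number of words with $z_\omega\in E$. Fix $k\ge1$
words. For any other word $\omega$, let $i$ be the length of its shortest prefix that
is not a prefix of one of them. At most $kN(2/b)^{(i-1)d^*}$ words have a given value
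of $i$. The vector $\xi_{\omega_1\dots\omega_i}$ does not affect the $k$ fixed points.
Given all other vectors, \eqref{volume} shows that $z_\omega\in E$ with probability
$\lesssim Vb^{3i}$. For large $b$ we have $b^3\le(b/2)^{d^*}$ and $NV\ge1$. Summing
over $i$ and adding the $k$ words themselves, we get
$\E Z^{k+1}\lesssim kb^3NV\,\E Z^k$. Likewise $\E Z\lesssim b^3NV$. Hence
$\E Z^k\le(ckb^3NV)^k$, and by Markov's inequality $Z\lesssim kb^3NV$ outside an
event of probability $e^{-k}$.

Let $k$ be a large multiple of $\log(1/\delta)$. Take a union bound over
$h=\delta,2\delta,4\delta,\dots\lesssim1$ and over a $\delta$-net of the pairs
$(\Pi,v)$ with $\Pi$ meeting $[-2,2]^d$. The net has polynomial size in $1/\delta$.
If $c_3$ is large enough to absorb the discretization, we obtain a realization with
\[
\#\{i:\ Q_i\cap\Pi\ne\emptyset,\ |\partial_vm(z_i)|\le h\}
\lesssim b^3N\delta h\log^2(1/\delta)
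\]
for all $\Pi$, all $v$ and all these $h$. Summation over $h$ bounds the left side of
\eqref{inc} by a constant times $b^3N\delta\log^3(1/\delta)$. This is at most
$b^4N\delta$ for large $b$.
\end{proof}

Let $f\in\F(L,d)$. The following decomposition refines an observation of Hanin and
Sellke (2017). Replace $\sigma$ by the identity, and list the resulting affine inputs
$\ell_1,\dots,\ell_{dL}$ of the neurons layer by layer. The convex sets
\[
C_j=\{\ell_1\ge0,\dots,\ell_{j-1}\ge0,\ \ell_j<0\}\quad(j\le dL),\qquad
C_{dL+1}=\{\ell_1\ge0,\dots,\ell_{dL}\ge0\}
\]
partition $\R^d$. On $C_j$ with $j\le dL$, all layers before that of neuron $j$ act
affinely and neuron $j$ vanishes. So $f$ depends there only on the $d-1$ affine
inputs of the other neurons of that layer. On $C_{dL+1}$ the function $f$ is affine.
In both cases $f$ is constant on the chords of $C_j$ parallel to some unit vector
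$v_j$. If a cube meets $C_j$ and also a later set, then it meets the hyperplane
$\{\ell_j=0\}$.

Fix $J\ge4/\epsilon$. Apply Lemma~\ref{cantor} with the least even $b$ for which
$\delta\le c_4L^{-1/2}$, where $c_4\le1$ is a small constant. Then
$\delta\asymp L^{-1/2}$ and $b\asymp L^{1/(2J)}$. Let $\tau\le\delta^2$.

On a chord of $Q_i\cap C_j$ parallel to $v_j$, the set $\{|T_\beta f-m|\le\tau\}$ has
length $\lesssim\sqrt\tau$, because $\partial_{v_j}^2m\ge1$. It has length
$\lesssim\tau/|\partial_{v_j}m(z_i)|$ if $|\partial_{v_j}m(z_i)|$ exceeds a large
multiple of $\delta$. Consequently
\[
\delta^{-d}\vol\bigl(Q_i\cap C_j\cap\{|T_\beta f-m|\le\tau\}\bigr)
\lesssim\frac{\sqrt\tau}{\max\{\delta,|\partial_{v_j}m(z_i)|\}} .
\]
We sum over $i$ and $j$. For each cube, the last set $C_j$ that it meets contributes
$\lesssim\sqrt\tau/\delta$. All other terms are covered by \eqref{inc}. The total is
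\[
\lesssim\sqrt\tau\,(N/\delta+Lb^4N\delta)\lesssim b^4N\sqrt\tau/\delta ,
\]
which is at most $N/2$ if $\tau$ is a small multiple of $b^{-8}\delta^2$. So we can
take $S=N/2$ in Lemma~\ref{sample}. Since $N\asymp\delta^{-d^*}\ge c_4^{-4}L^2$, its
hypothesis holds for small $c_4$ and large $L$. It gives an error
$\gtrsim\tau^2\gtrsim L^{-2-8/J}\ge L^{-2-2\epsilon}$.\qed

\section*{Appendix}
\textbf{Two auxiliary results.} The first lemma combines the counting arguments of
Bartlett, Maiorov and Meir (1998) and Goldberg and Jerrum (1995). We use the counts
directly, since passing through the VC dimension would cost a logarithm.

\begin{lemma}\label{count}
Given $N\ge2$ pairs $(x_i,t_i)\in\R^d\times\R$, the number of sign vectors of
$(f(x_i)-t_i)_{i\le N}$, $f\in\F(L,r)$, has logarithm $\lesssim H(L,r,N)$.
\end{lemma}

\begin{proof}
There are $W\lesssim r^2L$ weights. By Warren's theorem, $k$ real polynomials of
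degree at most $D$ in $W$ variables have at most $(8eDk)^W$ sign vectors in
$\{-1,0,1\}^k$ (see Goldberg and Jerrum (1995)). Given the signs in all earlier layers
at all points, the inputs of the next layer are at most $Nr$ polynomials of degree at
most $L+1$ in the weights. This gives the bound $(8e(L+1)Nr)^{W(L+1)}$.

Alternatively, write down such a polynomial for every point, for every neuron and the
output, and for each of the $2^{rL}$ activation patterns. The signs of these
$N(rL+1)2^{rL}$ polynomials determine the true patterns recursively, and hence the
sign vector. This gives the second term of the minimum in $H$.
\end{proof}

The second lemma is an offset symmetrization in the manner of Liang, Rakhlin and
Sridharan (2015).

\begin{lemma}\label{sym}
For independent random vectors $Z_1,\dots,Z_N$ in $\R^d$ and $g_f$ as in \eqref{gf},
\[
\E\sup_{f\in\F(L,r)}\sum_{i=1}^N\bigl(\E g_f(Z_i)-3g_f(Z_i)\bigr)\lesssim H(L,r,N).
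\]
\end{lemma}

\begin{proof}
By continuity the supremum may be restricted to rational weights. Let $Z_i'$ be
independent copies, and let $\zeta_i$ be independent random signs. Put $a_i=g_f(Z_i)$
and $a_i'=g_f(Z_i')$. By Jensen's inequality and symmetry, the left side is at most
$\E\sup_fU(a,a')$, where
\[
U(a,a')=\sum_i\bigl(2\zeta_i(a_i'-a_i)-(a_i+a_i')\bigr).
\]
Condition on the $2N$ points. Each value $g_f(x)$ is a continuous function of $f(x)$
with at most two monotone pieces and range in $[0,1]$. Comparing $f(x)$ with
$\lesssim N$ thresholds therefore determines it within $1/N$. By Lemma~\ref{count},
the vectors $(a,a')$ have a $1/N$-net in the maximum norm whose cardinality $M$
satisfies $\log M\lesssim H(L,r,N)$. For fixed $a,a'\in[0,1]^N$,
\[
\E e^{U/2}\le\exp\Bigl(\frac12\sum_i\bigl((a_i'-a_i)^2-a_i-a_i'\bigr)\Bigr)\le1 .
\]
Hence $\E\sup_fU\le2\log M+4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{oracle}]
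Fix $f^*\in\F(L,r)$, put $\varepsilon_i=Y_i-m(X_i)$, and condition on
$X_1,\dots,X_n$. By Jensen's inequality, $\E\exp(Y_i^2/(2\Lambda\lambda))\le2$. The
standard bounds for centering and summing independent sub-Gaussian variables
(Vershynin (2018), Section~2.6) give
$\E\exp(\langle\varepsilon,u\rangle^2/(c\lambda))\le2$ for every unit vector
$u\in\R^n$.

Let $\mathcal U$ be the set of unit vectors that are multiples of some
$(f(X_i)-f^*(X_i))_{i\le n}$ with $f\in\F(L,r)$. Each is the vector of values of a
network in $\F(L,2r)$. Lemma~\ref{count}, with thresholds $j/n$ for $|j|\le n$, shows
that $\mathcal U$ contains a $1/n$-net in the maximum norm whose cardinality has
logarithm $\lesssim H(L,r,n)$. Passing to this net changes
$\langle\varepsilon,u\rangle$ by at most $n^{-1}\sum_i|\varepsilon_i|$. Thus
$\Gamma=\sup_{u\in\mathcal U}|\langle\varepsilon,u\rangle|$ satisfies,
unconditionally, $\E\Gamma^2\lesssim\E\lambda\cdot H(L,r,n)$.

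Let $\|\cdot\|_n$ be the empirical $L_2$ norm. The definition of $\tilde m_n$ implies
\[
\|\tilde m_n-f^*\|_n^2\le
2\|\tilde m_n-f^*\|_n\bigl(\|f^*-m\|_n+\Gamma/\sqrt n\bigr)+1/n .
\]
Since $|m|\le\beta$, it follows that
\[
\E\|m_n-m\|_n^2\le\E\|\tilde m_n-m\|_n^2\lesssim
\int|f^*-m|^2d\PP_X+\E\lambda\cdot\frac{H(L,r,n)}n .
\]
Lemma~\ref{sym}, with $Z_i=X_i$ and $\tau=2\beta$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{overfit}]
Let $X$ be uniform on the points $x_j=(j/K,0,\dots,0)$, $0\le j<K$, where $K$ is a
power of two. Let $Y$ be an independent random sign, so that $m=0$. Apply
Lemma~\ref{narrow}\,a) with $k=1$ and $\eta<1/K$. It shows that we can choose
$8\le K\le n$ with $K\asymp\min\{n,L^2\}$ such that $\F(L,r)$ realizes every pattern
of values $\pm\alpha$ on these points, where $\alpha=\frac12\sqrt{K/n}$.

The sums $S_j=\sum_iY_i\I\{X_i=x_j\}$ satisfy $\E S_j^2=n/K$ and
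$\E S_j^4\le4(n/K)^2$. H\"older's inequality gives $\E|S_j|\ge\frac12\sqrt{n/K}$.
Truncation at $\beta\ge1$ does not increase the empirical risk. Comparing $m_n$ with a
network that takes the values $\pm\alpha$ with the signs of the $S_j$, we obtain
\[
\frac2n\E\sum_jm_n(x_j)S_j\ge\frac{2\alpha}n\sum_j\E|S_j|-\alpha^2-\frac1n
\ge\frac K{4n}-\frac1n\ge\frac K{8n}.
\]
By the Cauchy--Schwarz inequality the left side is at most $2\sqrt{KR/n}$, where
$R=\E\int m_n^2\,d\PP_X$. Hence $R\ge K/(256n)$.
\end{proof}

\section*{References}
{\footnotesize
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bara\'nski, K., Gutman, Y., and \'Spiewak, A. (2023). Regularity of almost-surely
injective projections in Euclidean spaces. arXiv:2301.11918.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{J. Mach. Learn. Res.} 20.

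Bartlett, P., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for
piecewise polynomial networks. \emph{Neural Comput.} 10.

Birman, M., and Solomjak, M. (1967). Piecewise-polynomial approximations of functions
of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73.

Chen, M., Jiang, H., Liao, W., and Zhao, T. (2022). Nonparametric regression on
low-dimensional manifolds using deep ReLU networks. \emph{Inf. Inference} 11.

Goldberg, P., and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of
concept classes parameterized by real numbers. \emph{Mach. Learn.} 18.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer.

Hanin, B., and Sellke, M. (2017). Approximating continuous functions by ReLU nets of
minimal width. arXiv:1710.11278.

Hernandez, M., and Zuazua, E. (2026). Quantitative universal approximation and
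statistical estimation with narrow ReLU networks. arXiv:2612.08525.

Hunt, B., and Kaloshin, V. (1999). Regularity of embeddings of infinite-dimensional
fractal sets into finite-dimensional spaces. \emph{Nonlinearity} 12.

Jacobson, G. (1989). Space-efficient static trees and graphs. \emph{FOCS}.

Jiao, Y., Shen, G., Lin, Y., and Huang, J. (2023). Deep nonparametric regression on
approximate manifolds. \emph{Ann. Statist.} 51.

Kim, N., Min, C., and Park, S. (2024). Minimum width for universal approximation using
ReLU networks on compact domain. \emph{ICLR}.

Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep
neural network regression estimates. \emph{Ann. Statist.} 49.

Kohler, M., Langer, S., and Reif, U. (2023). Estimation of a regression function on a
manifold by fully connected deep neural networks. \emph{J. Statist. Plann. Inference}
222. arXiv:2107.09532.

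Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss:
localization through offset Rademacher complexity. \emph{COLT}.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693.

Nagler, T., and Langer, S. (2026). Optimal neural network approximation of smooth
compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Nakada, R., and Imaizumi, M. (2020). Adaptive approximation and generalization of deep
neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.} 21.

Ou, W., and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with
applications to function approximation and nonparametric regression. arXiv:2410.06378.

Park, S., Yun, C., Lee, J., and Shin, J. (2021). Minimum width for universal
approximation. \emph{ICLR}.

Schmidt-Hieber, J. (2019). Deep ReLU network approximation of functions on a manifold.
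arXiv:1908.00695.

Shen, Z., Yang, H., and Zhang, S. (2022). Optimal approximation rate of ReLU networks
in terms of width and depth. \emph{J. Math. Pures Appl.} 157.

Shmerkin, P., and Suomala, V. (2018). Spatially independent martingales,
intersections, and applications. \emph{Mem. Amer. Math. Soc.} 251.

Siegel, J. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev
and Besov spaces. \emph{J. Mach. Learn. Res.} 24.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression.
\emph{Ann. Statist.} 10.

Vardi, G., Yehudai, G., and Shamir, O. (2022). Width is less important than depth in
ReLU neural networks. \emph{COLT}.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks.
\emph{Neural Netw.} 94.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU
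networks. \emph{COLT}.
\par}
\end{document}
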